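\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newtheorem*{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\supp}{\operatorname{supp}}

\title{Exactness of Young measure relaxations under infinitely many moment constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

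\begin{document}

\begin{abstract}
We ask when an optimization problem over functions $f:[0,1]^n\to[0,1]^m$ with prescribed moments $\int x^{d_x}f^{d_y}d\lambda$, $d\in D$, has the same value as its linear relaxation over measures. Assume that the data are matched by a measure with a positive continuous density. Assume also that $D$ is a finite union of progressions with independent steps and arbitrary coefficient sets; this covers all lower sets and all subsets of finitely many lines. We prove a dichotomy, decided by an explicit criterion of M\"untz type. Either the data determine all linear measurements of a nonconstant monomial in $f$, and there is a gap for an open set of costs. Or graphs are dense among the feasible measures, no continuous cost has a gap, and a generic continuous cost has a unique optimal measure, which is a graph. We also characterize the finite families of real-analytic weighted statistics for which every measure with a lower semicontinuous density is a limit of graphs having exactly the same statistics. Without an assumption on the data, the presence of a gap is undecidable.
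\end{abstract}

\maketitle

\section{Exactness problem: from measures back to graphs}

A standard way to handle a nonconvex problem whose unknown is a function is to replace the function by the measure carried by its graph, and then to forget that this measure is a graph. What remains is a linear program, which the moment-SOS hierarchy solves when the data are polynomial \cite{l10}. The method is justified when nothing is lost in the second step.

Henrion and Lasserre \cite{hl} set up this scheme for functions known through an arbitrary countable family of moments. Let $X=[0,1]^n$ and $Y=[0,1]^m$, and let $\lambda$ be an absolutely continuous probability measure on $X$. Given an index set $D\subset\N^n\times\N^m$, data $(\gamma_d)_{d\in D}$ and a continuous cost $c$, the problem is
\begin{equation}\label{opt}
\inf_{f:X\to Y}\int_X c(x,f(x))\,d\lambda\quad\text{s.t.}\quad\int_X x^{d_x}f(x)^{d_y}\,d\lambda=\gamma_d,\quad d\in D,
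\end{equation}
where $f$ is measurable and $\inf\emptyset=+\infty$. Several familiar problems have this form:
\begin{itemize}
\item density estimation, where $D$ consists of the linear measurements $|d_y|=1$;
\item Monge's transport problem, where $D=\{d_x=0\}$;
\item martingale, simultaneous and multistochastic transport \cite{nwz,wz,gkz}, where conditional moments or overlapping marginals are prescribed as well.
\end{itemize}

\subsection*{Relaxation}
Write $z=(x,y)$. A \emph{plan} is a probability measure on $X\times Y$ with first marginal $\lambda$, or equivalently a Young measure. The relaxation of \eqref{opt} is
\begin{equation}\label{relax}
\min_{\mu\in\KK}\int c\,d\mu,\qquad \KK:=\Big\{\text{plans }\mu:\ \int z^d\,d\mu=\gamma_d,\ d\in D\Big\}.
\end{equation}
It is remarked in \cite{hl} that the two values agree under suitable assumptions, which are not specified there. Some assumption on $D$ is certainly needed. If $m=1$ and $D$ contains all linear measurements, the conditional mean of $y$ is known and at most one function is feasible. Jensen's inequality then produces a gap for the cost $-y^2$.

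\subsection*{Concentration}
The same inequality shows that the cost $+y^2$ forces the optimal plan onto the graph of that function. This is the mechanism behind the recovery theorem of \cite{hl}. In quadratic transport, Brenier's theorem gives concentration for a different reason. For a general $D$, it is suggested in \cite{hl} that concentration can be obtained by choosing the cost. This requires at least one feasible function, and even that is unclear when $D$ is infinite.

\subsection*{Purification}
Replacing a plan by a graph with the same constraint values is called purification. For finitely many constraints it follows from Lyapunov's convexity theorem, as in \cite{dww}. That theorem has infinite-dimensional versions \cite{kr}. In the same spirit, a density bounded by $1$ can be replaced by an indicator function with the same projections in finitely many directions \cite{gkrs}. These results produce sets, or maps with finitely many values. When $y$ ranges over a continuum, purification can fail on Lebesgue spaces, and it is restored on Loeb spaces \cite{ls}.

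Exactness of the relaxation is known for particular constraints: for two marginals \cite{ambrosio,pratelli}, for martingale couplings on the line \cite{nwz}, and for simultaneous transport under a joint non-atomicity condition \cite{wz}. The first two results need no positivity of the data, so they are not special cases of ours. Transport with general linear constraints \cite{zaev} and with truncated marginal moments \cite{acel,dnp} has been studied at the level of plans. We know of no earlier criterion for the exactness of \eqref{relax} in terms of $D$.

\subsection*{Contribution}
We show that, for a large class of index sets and for strictly feasible data, \emph{Jensen's inequality is the only obstruction to exactness}.

I. Suppose that $\KK$ contains a plan with a positive continuous density. We define \emph{thin} and \emph{revealing} index sets. If $D$ is thin, graphs are dense in $\KK$, there is no gap, and concentration holds for a generic continuous cost. If $D$ is revealing, the data contain all linear measurements of a nonconstant monomial in $f$, and there is a gap (Theorem \ref{th-main}). Every set of \emph{product type} is thin or revealing (Theorem \ref{th-class}). This class contains all the examples above, and every set described by finitely many integer linear inequalities and congruences.

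II. We then leave monomials and prescribe the weighted laws of finitely many real-analytic statistics of $(x,y)$. A rank condition is necessary and sufficient for every plan with a lower semicontinuous density to be a limit of graphs with exactly the same laws (Theorem \ref{th-analytic}).

III. Strict feasibility cannot be replaced by an effective criterion valid for all data. Without it, the presence of a gap is undecidable, even for thin sets and $n=1$ (Theorem \ref{th-undec}).

The proofs of I and II use the Baire category form of convex integration \cite{cellina,dls}. The work lies in constructing perturbations that oscillate in $x$, move mass over a macroscopic distance in $y$, and preserve infinitely many constraints \emph{exactly}. For I they come from a kernel attached to a M\"untz space, and for II from a Noetherian argument in a ring of differential operators.

\section{Problem statement}

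Throughout, $n,m\geq1$ and $\N=\{0,1,\ldots\}$. Plans carry the weak topology, in which $\KK$ is compact, convex and metrizable. The \emph{graph plan} of $f$ is $\mu_f:=\lambda(dx)\,\delta_{f(x)}(dy)$. The \emph{gap} is the value of \eqref{opt} minus the value of \eqref{relax}. The data are \emph{strictly feasible} if $\KK$ contains a plan $\mu_0$ whose density $p_0$ is continuous and positive on $X\times Y$.

\begin{problem}{\bf Exactness.}
Find the index sets $D$ for which, given strictly feasible data, the gap vanishes for every continuous cost.
\end{problem}

\subsection*{Further notations}
Let $H:=\R^n\times\{0\}\subset\R^{n+m}$ be the space of \emph{horizontal} exponents. Moments with $d\in H$ are fixed by $\lambda$, so only $D\setminus H$ matters. A set $\Lambda\subset\Z$ is \emph{summable} if $\sum_{t\in\Lambda}(1+|t|)^{-1}<\infty$, and \emph{divergent} otherwise. For a plan $\mu$, let $\bar y(x):=E_\mu[y\,|\,x]$ and
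\begin{equation}\label{var}
\Var(\mu):=\int|y-\bar y(x)|^2d\mu=\inf_{g\in C(X;\R^m)}\int|y-g(x)|^2d\mu .
\end{equation}
The infimum is unchanged if $g$ ranges over bounded Borel maps. By \eqref{var}, $\Var$ is upper semicontinuous. It vanishes exactly on graph plans, which therefore form a $G_\delta$ set.

\subsection*{A preliminary result}
Density of graphs settles both relaxation and concentration.

\begin{proposition}\label{prop}
Suppose that $\KK\neq\emptyset$ and that graph plans are dense in $\KK$. Then the gap vanishes for every $c\in C(X\times Y)$. Moreover, for all $c$ in a dense $G_\delta$ subset of $C(X\times Y)$, problem \eqref{relax} has a unique solution, and it is a graph plan.
\end{proposition}

All proofs are collected in Section \ref{proofs}.

\section{A dichotomy for index sets}

Given $a,b_1,\ldots,b_s\in\N^{n+m}$ and arbitrary nonempty sets $\Lambda_1,\ldots,\Lambda_s\subset\N$, consider the \emph{progression}
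\begin{equation}\label{prog}
E=\{a+t_1b_1+\cdots+t_sb_s:\ t_i\in\Lambda_i\}.
\end{equation}
We say that an index set $D$ is
\begin{itemize}
\item \emph{thin} if $D\setminus H$ is covered by finitely many sets $\{d: v\cdot d\in\Lambda\}$, where $\Lambda\subset\Z$ is summable and $v=(v_x,v_y)\in\Z^{n+m}$ has $v_x\neq0$;
\item \emph{revealing} if it contains a progression $E\not\subset H$ in which all the $\Lambda_i$ are divergent and $\operatorname{span}(b_1,\ldots,b_s)\supset H$;
\item of \emph{product type} if it is a finite union of progressions, each with linearly independent steps $b_i$.
\end{itemize}

\begin{theorem}\label{th-main}
Let the data be strictly feasible.

{\rm(i)} If $D$ is thin, graph plans form a dense $G_\delta$ subset of $\KK$. Hence no continuous cost has a gap, and for a generic continuous cost the unique solution of \eqref{relax} is a graph plan.

{\rm(ii)} If $D$ is revealing, there is $\beta\in\N^m\setminus\{0\}$ such that $E_\mu[y^\beta\,|\,x]$ is the same for all $\mu\in\KK$. For every cost in a neighborhood of $-y^{2\beta}$ the gap is positive, possibly infinite, and no solution of \eqref{relax} is a graph plan.
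\end{theorem}

\begin{theorem}\label{th-class}
Every index set of product type is either thin or revealing, and not both. Consequently, for such a set and strictly feasible data, the relaxation is exact for all continuous costs if and only if $D$ is not revealing.
\end{theorem}

Sets definable in Presburger arithmetic are of product type, with every $\Lambda_i=\N$ \cite{gs,ito}. So are arbitrary subsets of finitely many lines. Recall that $D$ is a \emph{lower set} if $d\in D$ and $d'\leq d$ imply $d'\in D$. In two cases the criterion is particularly simple.

\begin{corollary}\label{cor}
Let the data be strictly feasible.

{\rm(a)} If $D$ is a lower set, the relaxation is exact for all continuous costs if and only if $D$ contains none of the sets $\N^n\times\{e_j\}$, $j=1,\ldots,m$.

{\rm(b)} If $n=1$ and $|d_y|$ is bounded on $D$, the relaxation is exact for all continuous costs if and only if
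\[
\sum_{t:\,(t,\beta)\in D}\frac1{1+t}<\infty\qquad\text{for every }\beta\neq0 .
\]
\end{corollary}

Thus, among lower sets, exactness fails precisely when some component of $f$ is observed through all its linear measurements, which is the case solved in \cite{hl}.

\begin{remark}
Let $m=1$ and let $D$ be revealing. The first assertion of {\rm(ii)} holds for arbitrary data, so at most one function is feasible. If there is one, Jensen's inequality shows, as in \cite{hl}, that its graph is the unique solution of \eqref{relax} for the cost $y^{2\beta}$.
\end{remark}

\begin{remark}
For a polynomial cost, the values of the moment-SOS hierarchy converge to the value of \eqref{relax}; see \cite{l10}. For sets of product type and strictly feasible data, the hierarchy therefore computes the value of the nonconvex problem \eqref{opt} for all polynomial costs if and only if $D$ is thin.
\end{remark}

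\section{Analytic constraints}

A \emph{statistic} is a pair $(w,\pi)$, where $w$ is real valued, $\pi$ is $\R^s$-valued, and both are real analytic near $X\times Y$. Its \emph{law} under $\mu$ is the signed measure $\pi_\#(w\mu)$. Prescribing this law amounts to prescribing the moments $\int w\,\pi^\alpha d\mu$ for all $\alpha\in\N^s$. We call the statistic \emph{revealing} if $w\not\equiv0$, if $(w,\pi)$ is not a function of $x$ alone, and if the generic ranks of the Jacobians satisfy
\begin{equation}\label{rank}
\rank D(x,\pi)=\rank D\pi .
\end{equation}
Condition \eqref{rank} says that $\pi$ determines $x$ locally near a generic point.

\begin{theorem}\label{th-analytic}
For finitely many statistics $(w_k,\pi_k)$, the following are equivalent.

{\rm(a)} None of them is revealing.

{\rm(b)} Let $\mu$ be any probability measure with a lower semicontinuous density on the interior of $X\times Y$, and let $\lambda$ be its first marginal. Then $\mu$ is a weak limit of graph plans $\mu_f$ such that
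\[
(\pi_k)_\#(w_k\,\mu_f)=(\pi_k)_\#(w_k\,\mu)\quad\text{for all }k.
\]
\end{theorem}

The condition is checked on each statistic separately. However many non-revealing statistics are combined, they cannot together create an obstruction. Unlike Theorem \ref{th-main}, this result makes no claim about approximating singular plans.

\section{Data that are not strictly feasible}

Without strict feasibility, exactness depends on the data as well as on $D$, and the dependence is not computable.

\begin{theorem}\label{th-undec}
There is a computable family of instances of \eqref{opt} for which no algorithm decides whether the gap is zero. In each instance $n=1$, $\lambda$ is Lebesgue measure, $D$ is a thin lower set, the data are computable, the cost is a polynomial, and a feasible function exists. The dimension $m$ varies with the instance.
\end{theorem}

The proof uses the domino problem. The idea that fractional solutions need not have measurable counterparts along an irrational rotation goes back to Laczkovich \cite{lacz}.

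\section{Examples}

\begin{ex}[Overlapping marginals]\rm
Let $n=2$ and $m=1$, and prescribe the laws of $(x_1,x_2)$, $(x_1,y)$ and $(x_2,y)$. For uniform marginals and the cost $x_1x_2y$, an optimal graph given by bitwise addition was found in \cite{gkz}. By Corollary \ref{cor}(a), the Monge and Kantorovich values agree for every continuous cost and all strictly feasible marginals. The same holds in any dimension when the law of $y$ and the conditional mean $E[x\,|\,y]$ are prescribed, since then $D=\{|d_x|\leq1\}$.
\end{ex}

\begin{ex}[Squares and primes]\rm
Let $n=m=1$, with strictly feasible data. Prescribing $\int x^{k^2}f^j\,d\lambda$ for all $k$ and $j$ gives a thin set, hence no gap. Prescribing only $\int x^pf\,d\lambda$ for all primes $p$ gives a revealing set, hence a gap.
\end{ex}

\begin{ex}[Imitating independence]\rm
Let $U,V$ be independent and uniform on $[0,1]$. Let $\pi_1,\ldots,\pi_K$ be any real-valued functions analytic near the unit square. No pair $(1,\pi_k)$ is revealing. Hence there is a measurable $f$ such that $\pi_k(U,f(U))$ has the law of $\pi_k(U,V)$ for every $k$. This is false for continuous $\pi_k$: by Kolmogorov's superposition theorem \cite{kolm}, the laws of five suitable continuous functions determine every measure on the square.
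\end{ex}

\begin{ex}[Failure of strict feasibility]\rm
Let $n=m=1$ and $D=\{d_x\leq2\}$, which is thin. Take the data from the plan in which $y$ is uniform and $x=|2y-1|$. They force the conditional variance of $x$ given $y$ to vanish, so this plan is the only element of $\KK$. It is not a graph over $x$.
\end{ex}

\section{Proofs}\label{proofs}

\subsection*{Proof of Proposition \ref{prop}}
The first assertion is immediate. For $\varepsilon>0$, let $O_\varepsilon$ be the set of costs all of whose minimizers in $\KK$ have $\Var<\varepsilon$. A limit of minimizers of converging costs minimizes the limit cost, and $\Var$ is upper semicontinuous. So $O_\varepsilon$ is open.

Fix a cost $c$ with minimum $\tau$, and $\eta>0$. Choose $\mu_f\in\KK$ with $\int c\,d\mu_f\leq\tau+\eta\varepsilon/4$, and a continuous $g:X\to Y$ with $\int|f-g|^2d\lambda\leq\varepsilon/4$. If $\nu$ minimizes $c':=c+\eta|y-g(x)|^2$, then
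\[
\tau+\eta\Var(\nu)\leq\int c'\,d\nu\leq\int c'\,d\mu_f\leq\tau+\eta\varepsilon/2 .
\]
Thus $c'\in O_\varepsilon$, while $\|c'-c\|_\infty\leq m\eta$. So $O_\varepsilon$ is dense.

For $c\in\bigcap_kO_{1/k}$, every minimizer is a graph plan. The midpoint of two distinct graph plans is not a graph plan, so the minimizer is unique. $\Box$

\subsection*{An oscillation lemma}
For $F\subset\{1,\ldots,m\}$ consider the face
\[
Y_F:=\{y:\ 0<y_j<1\text{ for }j\in F,\ y_j=0\text{ for }j\notin F\},
\]
with its $|F|$-dimensional Lebesgue measure $dy$ (a unit mass if $F=\emptyset$). Let $\YY$ be either $(0,1)^m$ or the topological disjoint union of all the $Y_F$. Put
\[
\Omega:=(0,1)^n\times\YY,\qquad\Omega_2:=(0,1)^n\times\YY\times\YY .
\]
A plan is \emph{regular} if it has a lower semicontinuous density on $\Omega$; we identify it with that density. For $G\in C_c(\Omega_2)$ let
\[
\overline G(x,y):=\int_\YY\big(G(x,y,y')-G(x,y',y)\big)\,dy' .
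\]
Then $\int\overline G(x,y)\,dy=0$ for all $x$, and
\begin{equation}\label{bar}
\int_\Omega u\,\overline G=\int_{\Omega_2}\big(u(x,y)-u(x,y')\big)\,G .
\end{equation}

\begin{lemma}\label{osc}
Let $\NN$ be a linear space of functions $h\in C_c(\Omega)$ with $\int h(x,y)\,dy=0$ for all $x$. Suppose that there are a smooth function $\varphi$ on $(0,1)^n$ without critical points, and a closed null set $S\subset\Omega_2$, with the following property.
\begin{itemize}
\item[(O)] Let $G\in C_c^\infty(\Omega_2\setminus S)$, and let $O\subset\Omega$ be an open set containing both projections of $\supp G$. Then there are $h_N\in\NN$, supported in a fixed compact subset of $O$, such that $h_N-\overline G\cos(N\varphi)\to0$ uniformly as $N\to\infty$.
\end{itemize}
Then, for every regular plan $q$, graph plans are dense in the weak closure of $\CC:=\{q+h:\ h\in\NN,\ q+h\geq0\}$.
\end{lemma}

\begin{proof}
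All elements of $\CC$ are regular plans. We claim that for each $p\in\CC$ there are $p_N\in\CC$ converging weakly to $p$ with
\begin{equation}\label{gain}
\limsup_{N\to\infty}\Var(p_N)\leq\Var(p)-\frac{\Var(p)^2}{64m^2}.
\end{equation}
We may assume $\Var(p)>0$. Let $\ell(x):=\int p\,dy$, and let $\bar y$ be the conditional mean under $p$. For some coordinate $j$,
\[
\int_{\Omega_2}(y_j-y_j')^2\,\frac{p(x,y)\,p(x,y')}{\ell(x)}=2\int(y_j-\bar y_j)^2p\ \geq\ \frac2m\Var(p).
\]
The set $O:=\{p>0\}$ is open. Choose $0\leq\tilde p_i\in C_c^\infty(O)$ increasing to $p$, and put $\ell_i:=\int\tilde p_i\,dy$. Choose $\chi_i\in C_c^\infty(\Omega_2\setminus S)$ with $0\leq\chi_i\leq1$ and $\chi_i\to1$ almost everywhere. Let
\[
G:=\frac14\,(y_j-y_j')\,\chi_i\,\frac{\tilde p_i(x,y)\,\tilde p_i(x,y')}{\ell_i(x)+1/i}.
\]
Then $|\overline G|\leq p/2$. By \eqref{bar} and Fatou's lemma, we can fix $i$ so large that
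\[
I:=\int y_j\,\overline G\ \geq\ \frac{\Var(p)}{4m}.
\]

Take $h_N$ from (O) and put $p_N:=p+h_N$. On compact subsets of $O$, the function $p$ is bounded below by a positive constant. Hence $p_N\geq0$ for large $N$, so $p_N\in\CC$. By the Riemann--Lebesgue lemma, $\cos(N\varphi)\to0$ and $\cos^2(N\varphi)\to1/2$ weak-star in $L^\infty$. Thus $p_N\to p$ weakly. Testing \eqref{var} with $g=\bar y+t\cos(N\varphi)\,e_j$ gives
\begin{align*}
\Var(p_N)&\leq\int|y-\bar y|^2p_N-2t\int(y_j-\bar y_j)\cos(N\varphi)\,p_N+t^2\\
&=\Var(p)-tI+t^2+o(1).
\end{align*}
The choice $t=I/2$ proves \eqref{gain}.

Let $W$ be a weakly open set meeting $\CC$. Applying \eqref{gain} to a near-minimizer of $\Var$ on $W\cap\CC$ shows that $\inf_{W\cap\CC}\Var=0$. So each set $\{\Var<1/k\}$ is open and dense in the closure of $\CC$, which is compact and metrizable. Baire's theorem concludes the proof.
\end{proof}

\subsection*{A M\"untz kernel}
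We use the following theorem of Clarkson and Erd\H os \cite{ce}; see also \cite[Section 4.2]{be}. If $\Lambda\subset\N$ is summable and $r<1$, there is a constant $C$ such that
\begin{equation}\label{ce}
\sup_{\zeta\in\mathbb C,\ |\zeta|\leq r}|g(\zeta)|\leq C\,\|g\|_{L^2(0,1)}\qquad\text{for all }g\in\operatorname{span}\{\zeta^l:l\in\Lambda\}.
\end{equation}
The next lemma is a dual form of its classical localization to subintervals.

\begin{lemma}\label{kernel}
If $\Lambda\subset\N$ is summable and $\delta>0$, there is a real function $\kappa\in L^1(-\delta,\delta)$ with $\int\kappa(t)\,e^{lt}\,dt=1$ for all $l\in\Lambda$.
\end{lemma}

\begin{proof}
Let $r=e^{-2\delta}$. On the span in \eqref{ce} we have $\|g\|_{L^2(0,1)}\leq C'\|g\|_{L^2(r,1)}$. Indeed, suppose that $\|g_i\|_{L^2(0,1)}=1$ and $\|g_i\|_{L^2(r,1)}\to0$. By \eqref{ce}, a subsequence converges locally uniformly in the unit disc. Its limit vanishes on $(r,1)$, hence everywhere. This contradicts the normalization.

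Evaluation at $\zeta_0=e^{-\delta}$ is therefore continuous for the norm of $L^2(r,1)$. So there is a real $\kappa_0\in L^2(r,1)$ with $\int\kappa_0(\zeta)\zeta^l\,d\zeta=\zeta_0^l$ for $l\in\Lambda$. Substitute $\zeta=\zeta_0e^t$.
\end{proof}

\subsection*{Proof of Theorem \ref{th-main}}
(i) Let $\YY$ be the union of all the faces, and let $D':=D\cup(\N^n\times\{0\})$.

\emph{Step 1: regular plans are dense in $\KK$.} This step holds for every $D$. Let $s=(s_1,\ldots,s_{n+m})$ have independent coordinates, each with a smooth density compactly supported in $(1-\delta,1)$. For a measure $\nu$, let $M_\delta\nu$ be the average over $s$ of the image of $\nu$ under the coordinatewise product $z\mapsto sz$. This operation keeps the support in the cube and multiplies each moment by a constant. For $\mu\in\KK$ and $0<\theta<1$, the measure
\[
\mu':=\mu_0+(1-\theta)M_\delta(\mu-\mu_0)=\big(\mu_0-(1-\theta)M_\delta\mu_0\big)+(1-\theta)M_\delta\mu
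\]
therefore has the same moments as $\mu_0$ on $D'$.

The density of $M_\delta\mu_0$ is the average of $p_0(z/s)\,1_{z\leq s}/\prod_i s_i$. Since $p_0$ is positive and continuous on the closed cube, this is at most $p_0(z)/(1-\theta)$ for small $\delta$. Then $\mu'\geq0$, and $\mu'\in\KK$.

As $\lambda$ is absolutely continuous, all $x_i$ are positive $\mu$-almost everywhere. Split $\mu$ according to the set $F$ of positive coordinates of $y$. In the logarithms of the positive coordinates, $M_\delta$ acts on each part as convolution with a smooth compactly supported function. So $M_\delta\mu$ has a continuous density on $\Omega$, and the same holds for $M_\delta\mu_0$. Thus $\mu'$ is regular. Finally, $\mu'\to\mu$ when $\delta\to0$ and then $\theta\to0$.

\emph{Step 2: oscillations.} Let $\NN$ consist of the $h\in C_c(\Omega)$ whose moments vanish on $D'$. By Weierstrass' theorem they satisfy $\int h\,dy=0$. Write
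\[
D\setminus H\subset\bigcup_{k=1}^K\{d:\ v^k\cdot d\in\Lambda_k\},\qquad v^k_x\neq0,
\]
with $\Lambda_k$ summable. After splitting each $\Lambda_k$ by sign and replacing $v^k$ by $-v^k$ where needed, we may assume $\Lambda_k\subset\N$. Choose a nonzero $\xi\in\R^n$ with $\xi\cdot v^k_x\neq0$ for all $k$, and put $\varphi(x):=\sum_i\xi_i\log x_i$. We check (O) with $S=\emptyset$.

Let $G$ and $O$ be given. The flow $z\mapsto e^{tv^k}z$ preserves the set of vanishing coordinates. It pushes a density $h$ forward to
\[
(\tau^k_th)(z)=J^k_t\,h(e^{-tv^k}z),
\]
where the Jacobian $J^k_t$ depends only on $t$ and on the face. Choose $\delta$ so small that any $K$ successive moves with $|t|\leq\delta$ keep $\supp\overline G$ in a fixed compact subset of $O$. Let $\kappa_k$ be given by Lemma \ref{kernel} for $\Lambda_k$ and $\delta$, and set
\[
T_k:=\int\kappa_k(t)\,\tau^k_t\,dt,\qquad h_N:=(1-T_1)\cdots(1-T_K)\big(\overline G\cos N\varphi\big).
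\]
The operator $1-T_k$ multiplies the moment of index $d$ by
\[
1-\int\kappa_k(t)\,e^{t\,v^k\cdot d}\,dt,
\]
which is zero when $v^k\cdot d\in\Lambda_k$. So the moments of $h_N$ vanish on $D\setminus H$. They also vanish on $\N^n\times\{0\}$, because those of $\overline G\cos N\varphi$ do. Hence $h_N\in\NN$.

It remains to estimate the correction. We have
\[
T_k\big(\overline Ge^{iN\varphi}\big)(z)=e^{iN\varphi(x)}\int\kappa_k(t)\,(\tau^k_t\overline G)(z)\,e^{-iNt\,\xi\cdot v^k_x}\,dt .
\]
As $z$ varies, the functions $t\mapsto(\tau_t^k\overline G)(z)$ are uniformly bounded and equicontinuous. Their products with $\kappa_k$ thus form a relatively compact subset of $L^1$. By the Riemann--Lebesgue lemma, the integral tends to $0$ uniformly in $z$. The operators $T_k$ are bounded in the uniform norm and do not depend on $N$. Expanding the product gives $h_N-\overline G\cos N\varphi\to0$ uniformly, which is (O).

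By Lemma \ref{osc}, every regular plan in $\KK$ is a limit of graph plans in $\KK$. Step 1 and Proposition \ref{prop} complete the proof of (i).

(ii) Let $E\subset D$ be a progression as in the definition of a revealing set, and let $\pi(z):=(z^{b_1},\ldots,z^{b_s})$. By M\"untz's theorem, the powers $\zeta^t$ with $t\in\Lambda_i\setminus\{0\}$ span a dense subspace of $C_0((0,1])$. Taking tensor products, we see that the restriction of $\pi_\#(z^a\mu)$ to $(0,1]^s$ is the same for all $\mu\in\KK$.

Each horizontal basis vector is a real linear combination of the $b_i$. So on $\{\pi\in(0,1]^s\}$ each $x_l$ is a product of real powers of the $\pi_i$, and we can write $x=\psi(\pi)$ there. Since $E\not\subset H$ and the $b_i$ are nonnegative, there is a point $d=a+\sum t_ib_i=(d_x,\beta)$ of $E$ with $\beta\neq0$ and all $t_i\geq1$. For a bounded Borel function $g$,
\[
x^{d_x}y^\beta g(x)=z^a\,\pi^t\,g(\psi(\pi))\,1_{\pi\in(0,1]^s}.
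\]
The integral of this function is therefore constant on $\KK$. As $x^{d_x}>0$ $\lambda$-almost everywhere, $e(x):=E_\mu[y^\beta\,|\,x]$ does not depend on $\mu\in\KK$.

Every feasible $f$ satisfies $f^\beta=e$, so $\int y^{2\beta}d\mu_f=\int e^2d\lambda$. On the other hand,
\[
\int y^{2\beta}d\mu_0=\int e^2d\lambda+\Delta,\qquad\Delta:=\int(y^\beta-e)^2d\mu_0>0 .
\]
If $\|c+y^{2\beta}\|_\infty\leq\Delta/3$, the gap is thus at least $\Delta/3$. In particular, no minimizer is a graph plan. $\Box$

\subsection*{Proof of Theorem \ref{th-class} and Corollary \ref{cor}}
Every $D$ admits strictly feasible data, namely the moments of Lebesgue measure. By Theorem \ref{th-main}, it cannot be both thin and revealing.

Let $E\not\subset H$ be one of the progressions making up $D$. Let $J$ be the set of indices $i$ with $\Lambda_i$ divergent, and let $B:=\operatorname{span}(b_i:i\in J)$.

Suppose that $B\supset H$. Pick a point of $E\setminus H$ and freeze its coefficients $t_i$ for $i\notin J$. The resulting progression shows that $D$ is revealing.

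Suppose that $B\not\supset H$. Complete $b_1,\ldots,b_s$ to a basis of $\mathbb Q^{n+m}$, with dual basis $(b_i^*)$. The $b_i^*$ with $i\notin J$ span $B^\perp$, so one of them has a nonzero $x$-part. Let $v=qb_i^*$ be an integer vector, with $q$ a positive integer. Then $v\cdot E$ equals $v\cdot a+q\Lambda_i$ if $i\leq s$, and $\{v\cdot a\}$ otherwise. Both sets are summable. If this second case occurs for every $E\not\subset H$, then $D$ is thin. This proves the theorem.

By Dickson's lemma, a lower set is a finite union of progressions whose steps are coordinate vectors and whose coefficient sets are $\N$. The first case occurs only if such a progression contains $\N^n\times\{\beta\}$ up to a horizontal shift, with $\beta\neq0$. The lower set then contains some $\N^n\times\{e_j\}$. Conversely, that set is revealing. This gives (a).

In (b), $D$ is a finite union of sets $\Lambda\times\{\beta\}$. The first case occurs exactly when $\beta\neq0$ and $\Lambda$ is divergent. $\Box$

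\subsection*{Proof of Theorem \ref{th-analytic}}
(a)$\Rightarrow$(b). Sums of superpositions are classically studied through differential equations that they satisfy; see \cite{vh}. Here we need an equation with a prescribed leading term.

Take $\YY=(0,1)^m$. Let $\NN$ consist of the $h\in C_c(\Omega)$ such that $\int h\,dy=0$ and $\int w_k\pi_k^\alpha h=0$ for all $k$ and $\alpha$. By Lemma \ref{osc}, it suffices to check (O). Statistics with $w_k\equiv0$, or depending on $x$ alone, impose no further condition, and we discard them. For the others, \eqref{rank} fails.

Let $\FF$ be the fraction field of the ring of real-analytic functions on the connected set $\Omega_2$. Since \eqref{rank} fails, linear algebra gives for each $k$ a meromorphic vector field $V_k$ in the variables $(x,y)$, with $V_k\pi_k=0$ and with nonzero $x$-part. Choose $\xi\neq0$ such that $V_k(\xi\cdot x)\not\equiv0$ for all $k$. Use linear coordinates on $\R^n$ in which $\xi\cdot x=x_1$, and normalize $V_kx_1=1$. The operator
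\[
L_k:=V_k-\frac{V_kw_k}{w_k}
\]
annihilates all the functions $w_k\pi_k^\alpha$. Let $L_k'$ be the same operator in the variables $(x,y')$.

Let $\DD$ be the ring of differential operators in $(x,y,y')$ with coefficients in $\FF$. Let $\DD_0$ be the subring of operators not involving $\partial_1:=\partial/\partial x_1$. It is left Noetherian, by the Hilbert basis theorem for Ore extensions \cite[Theorem 1.2.9]{mr}.

Each $L\in\{L_k,L_k'\}$ lies in $\partial_1+\DD_0$, and $[\partial_1,\DD_0]\subset\DD_0$. Division by $L$ therefore shows that $\DD/\DD L$ is generated by the class of $1$ as a left $\DD_0$-module. Hence
\[
\mathcal M:=\bigoplus_k\big(\DD/\DD L_k\oplus\DD/\DD L_k'\big)
\]
is a Noetherian $\DD_0$-module. Let $\mathbf 1=(1,\ldots,1)\in\mathcal M$. The increasing chain of submodules $\sum_{j<r}\DD_0\,\partial_1^j\mathbf 1$ stabilizes. So for some $r$ there is an operator
\[
A=\partial_1^r+\sum_{j<r}B_j\,\partial_1^j,\qquad B_j\in\DD_0,
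\]
with $A\mathbf 1=0$. It is a left multiple of every $L_k$ and every $L_k'$. Thus it annihilates both $u(x,y)$ and $u(x,y')$, for each $u=w_k\pi_k^\alpha$.

Let $S$ be the zero set of a common denominator of the coefficients of $A$. It is closed and null. For $G\in C_c^\infty(\Omega_2\setminus S)$ put
\[
G_N:=\operatorname{Re}\Big((-iN)^{-r}A^*\big(Ge^{iNx_1}\big)\Big),\qquad h_N:=\overline{G_N},
\]
where $A^*$ is the formal transpose of $A$. Then $\supp G_N\subset\supp G$. The operators $B_j^*$ commute with multiplication by $e^{iNx_1}$, so
\[
G_N=G\cos(Nx_1)+O(1/N)
\]
uniformly. Formula \eqref{bar} and integration by parts give $\int u\,h_N=0$ for each $u=w_k\pi_k^\alpha$. So $h_N\in\NN$, and (O) holds with $\varphi=x_1$.

(b)$\Rightarrow$(a). Suppose that $(w,\pi)$ is revealing. Choose an interior point $z_0$ at which both ranks in \eqref{rank} take their generic value, $w\neq0$, and $\partial_y(w,\pi)\neq0$. Among the functions $w$ and $w\pi_i$ there is one, say $u$, with $\partial_yu(z_0)\neq0$. By the constant rank theorem, there are an open neighborhood $W$ of $z_0$ and a Borel map $\psi:\R^s\to X$ such that $x=\psi(\pi(z))$ on $W$.

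Let $\mu$ have a smooth density, compactly supported in $W$ and positive at $z_0$. Put $e:=E_\mu[u\,|\,x]$. If $(w,\pi)$ has the same law under $\mu_f$ as under $\mu$, then for every Borel function $g$ with $|g|\leq1$,
\[
\int u\,g(\psi(\pi))\,d\mu_f=\int u\,g(\psi(\pi))\,d\mu=\int e\,g\,d\lambda .
\]
Taking $g$ to be the sign of $u(x,f(x))-e(x)$, we obtain
\[
\int|u(x,f(x))-e(x)|\,d\lambda\leq2\|u\|_\infty\,\mu_f(W^c).
\]
Along a sequence of such graph plans converging weakly to $\mu$, the right side would tend to $0$. This would give $\int u^2d\mu=\int e^2d\lambda$, so that $u=e(x)$ $\mu$-almost everywhere. That contradicts $\partial_yu(z_0)\neq0$. $\Box$

\subsection*{Proof of Theorem \ref{th-undec}}
By Berger's theorem \cite{berger}, it is undecidable whether a finite set $\TT$ of Wang tiles can tile the plane. Encode the colors as words in $\{0,1\}^r$. Index the sides of a tile by $k\in\{\pm e_1,\pm e_2\}\subset\Z^2$, and let $\alpha_k\in(0,1)$ be the fractional part of $k\cdot(\sqrt2,\sqrt3)$.

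\emph{The instance.} The coordinates of $y$ are $s$, $u$, the four numbers $p_k$, and the $4r$ numbers $b_{k,i}$. Define the map $\sigma:x\mapsto(s,u,p)$ by
\[
s=1_{x\geq1/2},\qquad u=2x-s,\qquad p_k=u-s\alpha_k\bmod1 .
\]
For all but finitely many $x$, the point $\sigma(x)$ is the only zero in the cube of the quartic
\[
Q=s^2(1-s)^2+(2x-s-u)^2+\sum_k(p_k-u+s\alpha_k)^2(p_k-u+s\alpha_k-1)^2 .
\]
Let $D$ consist of the exponents of degree at most $4$ involving only $(x,s,u,p)$, together with all exponents involving only one pair $(p_k,b_{k,i})$. This is a lower set with $d_x\leq4$, so it is thin. Take the data from the plan in which $(s,u,p)=\sigma(x)$ and the $b_{k,i}$ are fair bits, independent of each other and of $x$.

The data force $\int Q\,d\mu=0$. So a plan is feasible if and only if $(s,u,p)=\sigma(x)$ almost surely and each $b_{k,i}$ is a fair bit independent of $p_k$.

Identify $x$ with $(s,u)\in\{0,1\}\times\R/\Z$, and read a colored square from the bits as follows. If $s=0$, side $k$ has color $b_k=(b_{k,i})_i$. If $s=1$, side $-k$ has the bitwise complement of $b_k$. Let $c(s,b)$ be the multilinear polynomial that equals $0$ when this square belongs to $\TT$, and $1$ when it does not.

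\emph{The value of \eqref{opt}.} Given $p_k=u$, the point $x$ is $(0,u)$ or $(1,u+\alpha_k)$, with equal probabilities. So a choice of bits as functions of $x$ is feasible exactly when, for all $k$ and almost all $u$, side $k$ at $(0,u)$ has the same color as side $-k$ at $(1,u+\alpha_k)$. In particular, feasible functions exist.

Given a feasible function, place at each site $(i,j)\in\Z^2$ the square read at
\[
(i+j\bmod2,\ u+i\sqrt2+j\sqrt3).
\]
For almost every $u$, adjacent squares match. If $\TT$ does not tile the plane, then by compactness it does not tile some $L\times L$ block. One of the $L^2$ sites of that block has cost $1$. Averaging over $u$ shows that the value of \eqref{opt} is at least $1/(2L^2)$.

Suppose instead that $\TT$ tiles the plane. The two rotations generate a free measure-preserving action of $\Z^2$. By Rokhlin's lemma \cite{kw}, there is an $L\times L$ tower covering all but $1/L$ of the circle. Color the edges inside the tower according to a block of the tiling, and give all other edges a fixed color. Using this coloring for both values of $s$ yields a feasible function of cost $O(1/L)$. Thus the value of \eqref{opt} is zero if and only if $\TT$ tiles the plane.

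\emph{The value of \eqref{relax}.} This value is nonnegative. Call $\TT$ \emph{balanced} if it carries a probability distribution under which opposite sides have the same color law. This is decidable by linear programming. If $\TT$ tiles the plane, it is balanced: take a limit of tile frequencies in large blocks. If $\TT$ is balanced, drawing a tile from that distribution independently of $x$ gives a feasible plan of cost zero.

It follows that $\TT$ tiles the plane if and only if it is balanced and the gap is zero. An algorithm for the gap would therefore contradict Berger's theorem. $\Box$

\section{Conclusion}

For strictly feasible data on a cube and index sets of product type, exactness of the relaxation and generic concentration are decided by the same condition on $D$. Both hold unless the data contain all linear measurements of a nonconstant monomial in the unknown function. For analytic statistics, the corresponding rank condition decides whether all plans with lower semicontinuous densities can be approximated by graphs with the same statistics.

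Three questions remain open. We make no claim about index sets that are neither thin nor revealing. For general analytic statistics, we do not know when singular feasible plans are limits of feasible graphs. Finally, the functions we construct are only measurable, and the generic costs only continuous. It would be useful to know when the functions can be chosen continuous almost everywhere, as required for reconstruction by the Christoffel--Darboux kernel \cite{momgraph}.

\end{document}
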